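\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm,times}
\usepackage[round]{natbib}

\def\R{{\mathbb{R}}}
\def\E{{\mathbb{E}}}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{stmt}[thm]{Statement}
\newtheorem{open}{Open problem}

\title{Reliably embedding a relation by projecting onto its row space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A theorem of Bhattacharjee and Dasgupta embeds a directed graph in the unit sphere of $\R^k$ with robustness $1/\sigma_1$, where $k$ is the rank of the adjacency matrix and $\sigma_1$ is its operator norm. We prove it with one orthogonal projection in place of the singular value decomposition. The proof gives a stronger robustness bound, which is optimal in terms of the maximum outdegree. It applies to every graph outside a family of rank at most one, for which we show that the stated dimension must be raised by one.
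\end{abstract}

\section{Introduction}

A relation such as {\tt is-parent-of} is a directed graph on a set of entities. To hand it to a learning algorithm, one usually replaces the entities by vectors, so that the presence of an edge can be read off from a distance or a dot product. Such an embedding is {\it robust} if the values taken on edges are well separated from those taken on non-edges.

\citet{BD20} gave a general guarantee on the dimension and robustness that can be achieved, using a spectral construction. We revisit it with two questions.
\begin{enumerate}
\item Can the guarantee be obtained directly from the rows of the adjacency matrix?
\item Is the spectrum the right quantity with which to bound robustness?
\end{enumerate}

Throughout, $G=(V,E)$ is a directed graph on $V=\{1,\ldots,n\}$, with loops allowed. Its $0/1$ adjacency matrix $A$ has rows $a_1,\ldots,a_n$, rank $k$, and largest singular value $\sigma_1=\max_{\|x\|=1}\|A^Tx\|$. The coordinate vectors of $\R^n$ are $e_1,\ldots,e_n$. A {\it sink} is a node whose row is zero, and a {\it source} is a node whose column is zero.

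\subsection{Related work}

Our subject is the following assertion, whose terms are defined in Section~\ref{sec:distance}. Theorem numbers for \citet{BD20} refer to the arXiv version.

\begin{stmt}[\citealp{BD20}, Theorem 10]
Every directed graph has a $(1/\sigma_1)$-robust distance embedding into the unit sphere in $\R^k$.
\label{stmt:bd}
\end{stmt}

The original proof is the only one we know of. It takes the singular value decomposition $A=U^T\Sigma V$, splits it into the factors $\Sigma^{1/2}U$ and $\Sigma^{1/2}V$, truncates their columns to $k$ coordinates, bounds the lengths of these columns, and normalizes them. It is short, but it rests on the spectral theorem, and a further eigenvalue estimate is needed to get a bound in terms of degrees. It also leaves out graphs with a sink or a source, since these nodes produce zero columns, which cannot be normalized.

Our ingredients are familiar from the study of large-margin classifiers. Pairing the rows of a matrix with the coordinate vectors is the ``trivial embedding'' discussed by \citet{BES02}. It corresponds to the factorization $A=AI$, which bounds the norm $\gamma_2$ studied by \citet{LMSS07} by the largest row length. Projecting one family of vectors onto the span of the other is also a standard device. What we observe is that these two steps suffice for the dimension and the robustness in Statement~\ref{stmt:bd} simultaneously.

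The closest recent work is that of \citet{BBKP26} on retrieval. They show that the matrix of all $\Delta$-sparse rows of length $n$, for $\Delta=o(n)$, has optimal margin $(1+o(1))/(2\sqrt{\Delta})$, and that this is nearly attained in dimension $O(\Delta\log n)$. Thus the order $1/\sqrt{\Delta}$ in our degree bounds is already known for dot products of unit vectors. We obtain it in dimension $k$, and find the exact worst-case value for distance embeddings.

\subsection{Overview of results}

The main proof (Theorem~\ref{thm:main}) is as follows. Project $e_v$ onto the row space of $A$. This puts it in a space of dimension $k$, does not lengthen it, and leaves its dot product with $a_u$ equal to $A_{uv}$. Now normalize. A sink or source borrows the negative of another node's vector.

The last step is unavailable only when $k\le 1$ and the graph has both a sink and a source. For exactly these graphs Statement~\ref{stmt:bd} is false, and one more dimension repairs it (Theorem~\ref{thm:degenerate}).

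The proof gives robustness $1/(\sqrt{\Delta}-1)$ when either the outdegrees or the indegrees are at most $\Delta$ (Corollary~\ref{cor:degree}). The earlier guarantee was $1/\Delta$, with both bounded by $\Delta$. The new value cannot be improved (Theorem~\ref{thm:lower}).

We begin with the other existence theorem of \citet{BD20}, on translational embeddings. The same vectors $a_u$ and $e_v$ give it a self-contained proof and extend it to an exact characterization (Theorem~\ref{thm:translational}). The main proof does not depend on this.

\section{Translational embeddings}

The following formalization of the model of \citet{BUGWY13}, like the other notions of embedding and robustness below, is due to \citet{BD20}.

\begin{defn}
A map $\phi:V\to\R^d$, a unit vector $z$, and numbers $t_u\ge 0$ form a \emph{translational embedding} of $G$ if, for distinct nodes $u,v$,
$$ (u,v)\in E \ \Longleftrightarrow\ \|\phi(v)-\phi(u)-z\|\le t_u. $$
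It is \emph{uniform} if $t_u$ does not depend on $u$.
\end{defn}

They show that directed cycles of length at least three have no such embedding, while acyclic graphs have a uniform one. For the latter they append an order coordinate to an undirected embedding of \citet{FM88}. We keep their order coordinate and their argument for cycles, and replace the cited embedding by an explicit perturbation of a regular simplex. Such perturbations are a standard way to realize undirected graphs; see, for instance, \citet{ACW18}.

Call an edge $(u,v)$ {\it one-way} if $(v,u)\notin E$.

\begin{thm}
$G$ has a translational embedding if and only if its one-way edges contain no directed cycle. In that case it has a uniform one in $\R^{n+1}$.
\label{thm:translational}
\end{thm}

\begin{proof}
Given an embedding and a one-way edge $(u,v)$, let $w=\phi(v)-\phi(u)$. Then
$$4z\cdot w=\|w+z\|^2-\|w-z\|^2>t_v^2-t_u^2.$$
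So $4z\cdot\phi(u)-t_u^2$ strictly increases along one-way edges, and these cannot form a cycle.

Conversely, number the nodes so that every one-way edge $(u,v)$ has $u<v$, and delete the loops, which the definition ignores. With $m=2n$, set
$$ \phi(u)=\left(\frac{u}{m},\ me_u+\frac{a_u}{m}\right),\qquad z=(1,0,\ldots,0),\qquad t^2=2m^2-1. $$
For $u\ne v$, expanding the square gives
$$ \|\phi(v)-\phi(u)-z\|^2=2m^2-2(A_{uv}+A_{vu})+Q,\qquad Q=\Big(1-\frac{v-u}{m}\Big)^2+\frac{\|a_v-a_u\|^2}{m^2}. $$
The last term of $Q$ is at most $1/(2m)$, and $1/m\le|v-u|/m<1/2$. Hence $0<Q<1$ if $u<v$, and $1<Q<3$ if $u>v$. The embedding declares $(u,v)$ an edge when $Q\le 2(A_{uv}+A_{vu})-1$. This never holds if the two nodes are not joined, and always holds if they are joined in both directions. If they are joined in one direction, it holds exactly when $u<v$, as required.
\end{proof}

\section{Distance embeddings}
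\label{sec:distance}

\begin{defn}
Maps $\phi_{out},\phi_{in}:V\to\R^d$ and a threshold $t$ form a \emph{distance embedding} of $G$ if, for all $u,v\in V$,
$$ (u,v)\in E\ \Longleftrightarrow\ \|\phi_{out}(u)-\phi_{in}(v)\|\le t. $$
It is \emph{$\delta$-robust} if in addition $\|\phi_{out}(u)-\phi_{in}(v)\|^2\ge(1+\delta)t^2$ whenever $(u,v)\notin E$. It is \emph{into the unit sphere} if all the vectors have length one.
\end{defn}

Call $G$ {\it degenerate} if $k\le1$ and $G$ has both a sink and a source. We now prove Statement~\ref{stmt:bd} for all other graphs.

\begin{thm}
Every nondegenerate directed graph has a $(1/\sigma_1)$-robust distance embedding into the unit sphere in $\R^k$.
\label{thm:main}
\end{thm}

\begin{proof}
Let $r=\max_u\|a_u\|$. Since $a_u=A^Te_u$ and $A\neq 0$, we have $1\le r\le\sigma_1$. Let $p_v$ be the orthogonal projection of $e_v$ onto the row space of $A$, which is a copy of $\R^k$. Then $\|p_v\|\le1$ and
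$$ a_u\cdot p_v=a_u\cdot e_v=A_{uv}. $$
So the unit vectors $\phi_{out}(u)=a_u/\|a_u\|$ and $\phi_{in}(v)=p_v/\|p_v\|$ satisfy
\begin{equation}
\phi_{out}(u)\cdot\phi_{in}(v)\
\begin{cases}
\ \ge 1/r & \mbox{if $(u,v)\in E$,}\\
\ \le 0 & \mbox{if $(u,v)\notin E$.}
\end{cases}
\label{eq:gap}
\end{equation}
Their squared distance is thus at most $t^2=2-2/r$ on edges, and at least $2>(1+1/r)t^2$ on non-edges. The robustness is at least $1/r\ge1/\sigma_1$.

It remains to deal with zero vectors: $a_u=0$ exactly when $u$ is a sink, and $p_v=0$ exactly when $v$ is a source. Pick a non-sink $i$ and a non-source $j$, with $A_{ij}=0$ if possible. Before normalizing, replace each zero $a_u$ by $-a_i$ and each zero $p_v$ by $-p_j$. This affects only non-edges $(u,v)$, whose dot products become $-A_{iv}$, $-A_{uj}$, or, if $u$ is a sink and $v$ is a source, $A_{ij}$. In the last case $k\ge2$ by nondegeneracy. The submatrix of nonzero rows and columns is then not all ones, so our choice has $A_{ij}=0$. Thus (\ref{eq:gap}) still holds.
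\end{proof}

The first paragraph alone covers every graph to which the original proof applies. For an example of the second, take the path $1\to2\to3$, with $i=1$ and $j=3$. The out-vectors are $e_2,e_3,-e_2$ and the in-vectors are $-e_3,e_2,e_3$, and these coincide exactly on the two edges.

The singular value entered only as an upper bound on $r$, the square root of the maximum outdegree. Using $r$ itself gives more.

\begin{cor}
Let $G$ be nondegenerate and let $\Delta\ge2$. If all outdegrees, or all indegrees, are at most $\Delta$, then $G$ has a $1/(\sqrt\Delta-1)$-robust distance embedding into the unit sphere in $\R^k$.
\label{cor:degree}
\end{cor}

\begin{proof}
For outdegrees, apply (\ref{eq:gap}) with $r\le\sqrt\Delta$ and take $t^2=2-2/\sqrt\Delta$, so that $2/t^2=1+1/(\sqrt\Delta-1)$. For indegrees, embed the reversed graph and exchange $\phi_{in}$ with $\phi_{out}$.
\end{proof}

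\subsection{Degenerate graphs}

The excluded graphs, of which a single edge $1\to2$ is an example, are all counterexamples to Statement~\ref{stmt:bd}. So Theorem~\ref{thm:main} proves that statement in every case in which it is true.

\begin{thm}
A degenerate graph has no distance embedding into the unit sphere in $\R^k$. It has one into the unit sphere in $\R^{k+1}$ with $t=0$, which is $\delta$-robust for every $\delta$.
\label{thm:degenerate}
\end{thm}

\begin{proof}
If $k=0$, the unit sphere in $\R^k$ is empty. There are no edges, so $\phi_{out}\equiv1$ and $\phi_{in}\equiv-1$ give an embedding in $\R$.

If $k=1$, the unit sphere is $\{-1,1\}$. As $G$ has both edges and non-edges, an embedding must give equal values on edges and opposite values on non-edges. Take an edge $(u,v)$, a sink $x$ and a source $y$. Then
$$\phi_{out}(x)=-\phi_{in}(v)=-\phi_{out}(u)=\phi_{in}(y),$$
which makes $(x,y)$ an edge, a contradiction. To embed in $\R^2$, note that all nonzero rows of $A$ are equal, so $E=S\times T$ for some $S,T\subseteq V$. Let $\phi_{out}$ be $(1,0)$ on $S$ and $(0,1)$ elsewhere, and let $\phi_{in}$ be $(1,0)$ on $T$ and $(0,-1)$ elsewhere.
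\end{proof}

\section{Similarity embeddings}

\begin{defn}
Maps $\phi_L,\phi_R$ from $V$ to the unit sphere form a \emph{$\delta$-robust similarity embedding} if, for some $t$, the dot product $\phi_L(u)\cdot\phi_R(v)$ is at least $t$ on edges and at most $t-\delta$ on non-edges.
\end{defn}

Inequality (\ref{eq:gap}), applied to $G$ or to its reverse, is already of this form. It strengthens Corollary 20 of \citet{BD20}, which gives robustness $1/\sigma_1$.

\begin{cor}
Let $G$ be nondegenerate, and let $\Delta$ be the smaller of its maximum outdegree and maximum indegree. Then $G$ has a similarity embedding into the unit sphere in $\R^k$ with robustness $1/\sqrt\Delta\ge1/\sigma_1$.
\end{cor}

\section{Lower bounds}

Finally, we show that no construction improves on Corollary~\ref{cor:degree} in the worst case, even if it may leave the sphere and use any dimension. The example is a variant of the matrix of all sparse rows considered by \citet{BBKP26}.

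\begin{thm}
For every integer $\Delta\ge2$ and every $\delta>1/(\sqrt\Delta-1)$, there is a directed graph of maximum outdegree $\Delta$ with no $\delta$-robust distance embedding.
\label{thm:lower}
\end{thm}

\begin{proof}
Let $N>\Delta$ and $[N]=\{1,\ldots,N\}$. Take a node for each $v\in[N]$ and for each tuple $s\in[N]^\Delta$, with an edge from every tuple to each of its entries. Given a $\delta$-robust embedding, write $x_s=\phi_{out}(s)$ and $y_v=\phi_{in}(v)$, and translate so that $\sum_{v\in[N]}y_v=0$. The threshold $t$ is positive: the tuple $(1,\ldots,1)$ forces $y_1\ne y_2$, and both points lie within distance $t$ of $x_{(1,2,\ldots,2)}$.

Choose $s$ and $v$ independently and uniformly, and let
$$M=\E\|x_s-y_v\|^2=\E\|x_s\|^2+\E\|y_v\|^2.$$
The pair $(s,v)$ is an edge with probability at most $\Delta/N$, so $M\ge(1-\Delta/N)(1+\delta)t^2$.

Next, let $w_s=\Delta^{-1/2}\sum_{i}y_{s_i}$. The summands are independent with mean zero, so $\E\|w_s\|^2=\E\|y_v\|^2$, and therefore $2\,\E[x_s\cdot w_s]\le M$. Averaging over the entries of $s$,
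$$ t^2\ \ge\ \frac1\Delta\sum_{i=1}^\Delta\E\|x_s-y_{s_i}\|^2\ =\ M-\frac{2}{\sqrt\Delta}\,\E[x_s\cdot w_s]\ \ge\ \Big(1-\frac1{\sqrt\Delta}\Big)M. $$
Together these give $(1-1/\sqrt\Delta)(1-\Delta/N)(1+\delta)\le1$, which fails for large $N$.
\end{proof}

This example has very large indegrees, and so it leaves the following question.

\begin{open}
What is the exact robustness that can be guaranteed when the indegrees and the outdegrees are both at most $\Delta$?
\end{open}

\begin{thebibliography}{9}

\bibitem[Adams et~al.(2018)]{ACW18}
H.~Adams, E.~Coldren, and S.~Willmot.
The persistent homology of cyclic graphs.
arXiv:1812.03374, 2018.

\bibitem[Bangachev et~al.(2026)]{BBKP26}
K.~Bangachev, G.~Bresler, J.~Kogan, and Y.~Polyanskiy.
Is dimensionality a barrier for retrieval models?
arXiv:2605.23556, 2026.

\bibitem[Ben-David et~al.(2002)]{BES02}
S.~Ben-David, N.~Eiron, and H.~U. Simon.
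Limitations of learning via embeddings in Euclidean half spaces.
\emph{Journal of Machine Learning Research}, 3:441--461, 2002.

\bibitem[Bhattacharjee and Dasgupta(2020)]{BD20}
R.~Bhattacharjee and S.~Dasgupta.
What relations are reliably embeddable in Euclidean space?
In \emph{Algorithmic Learning Theory}, PMLR 117:174--195, 2020. arXiv:1903.05347.

\bibitem[Bordes et~al.(2013)]{BUGWY13}
A.~Bordes, N.~Usunier, A.~Garcia-Dur\'an, J.~Weston, and O.~Yakhnenko.
Translating embeddings for modeling multi-relational data.
In \emph{Advances in Neural Information Processing Systems}, 2013.

\bibitem[Frankl and Maehara(1988)]{FM88}
P.~Frankl and H.~Maehara.
The Johnson--Lindenstrauss lemma and the sphericity of some graphs.
\emph{Journal of Combinatorial Theory, Series B}, 44:355--362, 1988.

\bibitem[Linial et~al.(2007)]{LMSS07}
N.~Linial, S.~Mendelson, G.~Schechtman, and A.~Shraibman.
Complexity measures of sign matrices.
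\emph{Combinatorica}, 27:439--463, 2007.

\end{thebibliography}

\end{document}
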